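\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\title{Robustness of Sequential Best Response in Smooth Concave Potential Games: Sharp Bounds for Arbitrary Orders of Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite game at distance $\delta$ from a potential game, the long-run regret of best response dynamics with randomly selected movers is at most $\delta$ times the number of action profiles. This bound says nothing about continuous actions. We determine what replaces it for $N$-player games with compact convex action sets and a smooth concave potential, when players move one at a time in any order in which everyone moves infinitely often. After normalization, the worst case over games and orders of both the limiting regret and the limiting potential gap is $\delta^{1/2^{N-1}}$, up to absolute constants. The matching lower bound uses multidimensional actions. With scalar actions, we construct for each $\delta\le1$ a Cournot market with $2n+1$ firms in which regret $\frac12\delta^{1/2^n}$ recurs forever. Contraction restores a linear dependence on $\delta$, but with an exponentially large factor. In quadratic potential games whose interaction matrix has norm at most $L$, the worst limiting gap is $N\delta\exp\big((\frac12+o(1))L^2N\big)$ as $L\to0$ and $L^2N\to\infty$. All upper bounds follow from an envelope of the potential over coalitions, which is monotone along the best response dynamics of every nearby game.
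\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Potential games \cite{MS} are a basic model of decentralized decision making, largely because they need no coordination of timing. Whenever a single player best responds, the potential improves, whoever that player is and however long the others have waited. In applications, however, utilities only approximate those of a potential game, and a move can then lower the potential slightly. If some players move much more often than others, very many such losses can occur between two moves of a slow player. It is therefore not clear that a small error in the utilities has a small effect on the limit behavior.

In this work, we measure that effect for games with continuous actions and a smooth concave potential, a class studied in \cite{Ney} that includes many Cournot and network games \cite{SV,BKD}. We show that these games are robust under every order of play in which all players keep moving, and we find the exact worst-case rate. Each additional player takes a square root of the guarantee.

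\subsection{Related Work}

Candogan, Ozdaglar, and Parrilo \cite{COP} consider a finite game at distance $\delta$ from a potential game. They show that better and best response dynamics with randomly selected movers are eventually confined to the $\delta|\A|$-Nash equilibria, where $\A$ is the set of action profiles. Our starting point is the paper of Arefizadeh, Arefizadeh, Etesami, and Bolouki \cite{AAEB}. It considers arbitrarily selected movers and notes that the bound $\delta|\A|$ requires finite action sets. It also develops a second approach: a map within distance $\delta_1$ of an $L$-contraction is trapped within distance $\delta_1/(1-L)$ of the fixed point of that contraction. This is applied there to simultaneous and to sequential play in a Cournot duopoly. Two questions remain. What replaces $\delta|\A|$ for continuous actions? And does the contraction bound survive sequential play among many players?

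Sequential best response in a potential game is block coordinate optimization of the potential. Standard analyses assume a cyclic order or bounded gaps between the moves of each block \cite{Tseng,SY}, or give probabilistic guarantees at a fixed time for a random order, including with inexact steps \cite{TRG}. Without concavity, even exact steps can cycle away from equilibrium \cite{Powell}. The classical theory of totally asynchronous iterations allows arbitrary orders under contraction in a weighted maximum norm \cite{CM,BT,FJ}. Euclidean contraction provides this when $L\sqrt N<1$.

The closest predecessors of our upper bounds are the theorems that successive projections onto finitely many hyperplanes \cite{ADW} or affine subspaces \cite{Mesh} stay bounded in any order. The idea of building a bound one active constraint at a time comes from that literature. Those theorems concern boundedness in a linear setting, whereas we need sharp rates for nonlinear potentials with constraints.

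\subsection{Contributions}

Our main tool is a function assembled from the best potential value that each coalition can reach on its own. Unlike the potential, it is exactly monotone under the perturbed dynamics (Lemma \ref{lem:env}). The results are as follows.
\begin{itemize}
\item For normalized smooth concave potentials and $\delta\le1$, the worst-case limiting regret and potential gap both lie between $2^{-18}\delta^{2^{1-N}}$ and $8\delta^{2^{1-N}}$ (Theorems \ref{th:up} and \ref{th:low}). The upper bound does not depend on the dimension of the actions. The lower bound uses total dimension less than $4^N$.
\item For strongly concave smooth potentials, the limiting gap is linear in $\delta$. For quadratic games with scalar actions, it is at most $4N\delta/\det Q$, where $Q$ is the normalized matrix of the quadratic part (Theorem \ref{th:conup}).
\item In quadratic games with $\|I-Q\|\le L<1$, the best response map is an $L$-contraction. Nevertheless, sequential play can amplify $\delta$ by a factor exponential in $L^2N$. We find the exact exponent when $L\to0$ and $L^2N\to\infty$ (Theorem \ref{th:conlow}).
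\item A perturbation that is doubly exponentially small in $N$ can cause constant regret in a Cournot market with scalar quantities and linear demand (Theorem \ref{th:cournot}).
\end{itemize}
The games in the lower bounds may depend on $\delta$. Each lower bound is realized by exact, unique best responses in a fixed perturbed game, almost surely under a random order of play (Lemma \ref{lem:real}).

\subsection{Organization}

Section \ref{sec:not} fixes the terminology and Section \ref{sec:prob} states the problem. Section \ref{sec:main} contains the main results, and Section \ref{sec:cournot} applies them to Cournot games. Section \ref{sec:con} concludes. Three auxiliary proofs appear in Appendix I.

\section{Notions and Terminology}\label{sec:not}

Let $\M=\{1,\ldots,N\}$ be the set of players. The action set $\A_i$ of player $i$ is a nonempty compact convex subset of a Euclidean space, and $\A=\prod_i\A_i$. The \emph{original game} $\Gamma$ has utilities $u_i$, and a \emph{perturbed game} $\Gamma^M$ has utilities $u_i^M=u_i+\Delta u_i$. Vector norms are Euclidean and matrix norms are spectral unless indicated otherwise. We write $S+i$ for $S\cup\{i\}$.

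\begin{definition}{\normalfont(Potential Game, \cite{MS})}
The game $\Gamma$ has potential $\phi:\A\to\R$ if $u_i(y_i,x_{-i})-u_i(x)=\phi(y_i,x_{-i})-\phi(x)$ for all $i$, $x\in\A$, and $y_i\in\A_i$.
\end{definition}

\begin{definition}{\normalfont(Maximum Pairwise Difference, \cite{COP})}
The distance between the two games is $d(\Gamma,\Gamma^M)=\sup_{i,x,y_i}|\Delta u_i(y_i,x_{-i})-\Delta u_i(x)|$.
\end{definition}

Throughout, $\Gamma$ has a continuous potential. We define the \emph{potential gap} $f$ and the \emph{gain} $e_S$ of a coalition $S\subseteq\M$ by
\begin{equation}
f(x)=\max_{\A}\phi-\phi(x),\qquad e_S(x)=f(x)-\min\{f(y):y\in\A,\ y_{-S}=x_{-S}\}.
\end{equation}
These functions are continuous, $e_\emptyset=0$, and $e_\M=f$. We write $e_i$ for $e_{\{i\}}$. The \emph{regret} of a profile is $\reg(x)=\max_ie_i(x)\le f(x)$. A profile with regret at most $\epsilon$ is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) of $\Gamma$, and an $(\epsilon+d(\Gamma,\Gamma^M))$-NE of $\Gamma^M$.

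We consider three classes of games.

\begin{definition}{\normalfont(Normalized Concave Game)}
The game $\Gamma$ is a normalized concave game if $\phi$ is concave with a $\beta$-Lipschitz gradient on $\A$, where $\beta\diam(\A)^2\le1$, and if $f\le1$.
\end{definition}

Any concave potential with a Lipschitz gradient takes this form after a change of the unit of utility.

\begin{definition}{\normalfont(Contractive Potential)}
For $0<L<1$, a potential is $L$-contractive if it extends to a differentiable function on the ambient space such that $x\mapsto x+\alpha\nabla\phi(x)$ is $L$-Lipschitz for some $\alpha>0$.
\end{definition}

This covers every $\mu$-strongly concave function on the ambient space with a $\beta$-Lipschitz gradient, with $L=(\beta-\mu)/(\beta+\mu)$ for $\beta>\mu$.

\begin{definition}{\normalfont(Quadratic Game)}
The game $\Gamma$ is quadratic if each $\A_i$ is an interval and
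\[
\phi(x)=-\tfrac12x^\top Qx-\sum_iC_i(x_i),
\]
where the $C_i$ are continuous and convex, and $Q$ is symmetric positive definite with unit diagonal. Its \emph{interaction matrix} is $I-Q$.
\end{definition}

The unit diagonal is obtained by rescaling each action. The simultaneous best response map of a quadratic game is $x\mapsto(I-Q)x$ followed by a proximal map, so it is Lipschitz with constant $\|I-Q\|$.

\section{Problem Formulation}\label{sec:prob}

Let $\delta>0$. We say that player $i$ plays a \emph{$\delta$-best response} at $x$ if $e_i(x)\le\delta$.

\begin{definition}{\normalfont($\delta$-Path)}
A $\delta$-path is a finite or infinite sequence $x^0,x^1,\ldots$ in $\A$, with movers $i_1,i_2,\ldots$, such that
\begin{equation}
x^t_{-i_t}=x^{t-1}_{-i_t}\quad\text{and}\quad e_{i_t}(x^t)\le\delta\qquad(t\ge1).
\end{equation}
It is \emph{fair} if every player is the mover infinitely often. A fair path splits into \emph{rounds}, which are consecutive minimal time intervals in which every player moves.
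\end{definition}

The length of a round is not restricted. If $d(\Gamma,\Gamma^M)\le\delta$, every sequential best response path of $\Gamma^M$ is a $\delta$-path. The same is true if the perturbation changes over time.

Our objective is to determine
\begin{equation}
\Gap_N(\delta)=\sup\,\limsup_{t}f(x^t),\qquad \Reg_N(\delta)=\sup\,\limsup_t\reg(x^t),
\end{equation}
where the suprema are over all fair $\delta$-paths of all normalized concave games with $N$ players. We also study the amplification factor
\begin{equation}
\Lambda(N,L)=\sup\,\limsup_t f(x^t)/\delta,
\end{equation}
where the supremum is over all $\delta>0$ and all fair $\delta$-paths of $N$-player quadratic games with $\|I-Q\|\le L$.

Our lower bounds exhibit profiles of the following kind.

\begin{definition}{\normalfont(Accessible Profile)}
A profile $\bar x$ is $\delta$-accessible if a finite $\delta$-path leads to it from every profile in $\A$.
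\end{definition}

Alternating a round of exact best responses with a return to $\bar x$ gives a fair $\delta$-path that visits $\bar x$ infinitely often. The next lemma, proved in Appendix I, shows that this needs neither an adversarial order nor a time-varying perturbation.

\begin{lemma}\label{lem:real}
Suppose that $\phi$ is Lipschitz, $\bar x$ is $\delta$-accessible, and $\delta'>\delta$. Then there are Lipschitz perturbations $\Delta u_i$ with $d(\Gamma,\Gamma^M)\le\delta'$, and arbitrarily fine finite sets $\mathcal G_i\subseteq\A_i$, with the following properties.
\begin{enumerate}
\item At each profile of $\mathcal G=\prod_i\mathcal G_i$, every player $i$ has a unique best response in $\Gamma^M$, and it lies in $\mathcal G_i$.
\item If movers are drawn independently with fixed positive probabilities, then from every initial profile in $\mathcal G$ the best response dynamics of $\Gamma^M$ almost surely visit $\bar x$ infinitely often.
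\end{enumerate}
\end{lemma}

\section{Main Results for Sequential Dynamics in Games}\label{sec:main}

The quantity $f-e_S$ does not depend on the actions of the members of $S$, so no number of mistakes by those players can change it. We add an allowance $c_S$ to each of these quantities and take their upper envelope.

\begin{lemma}\label{lem:env}
Let $\eta>0$, and let $c_S$, $S\subseteq\M$, be real numbers with $c_\emptyset=0$. Assume that for all $x\in\A$, $S\subseteq\M$, and $i\notin S$,
\begin{equation}\label{eq:hyp}
e_S(x)\le c_S\ \text{ and }\ e_i(x)\le\delta\quad\Longrightarrow\quad e_{S+i}(x)-e_S(x)\le c_{S+i}-c_S-\eta.
\end{equation}
Then the function
\begin{equation}
V=\max_{S\subseteq\M}V_S,\qquad V_S=f-e_S+c_S,
\end{equation}
is nonincreasing along every $\delta$-path. Along a fair $\delta$-path, $f(x^t)\le c_\M$ at all times after $\lceil(V(x^0)-c_\M)/\eta\rceil$ rounds.
\end{lemma}

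\begin{proof}
We first show that
\begin{equation}\label{eq:key}
V_S(x^t)\le V(x^t)-\eta\qquad\text{whenever } i_t\notin S.
\end{equation}
If $e_S(x^t)\le c_S$, then \eqref{eq:hyp} gives $V_S(x^t)\le V_{S+i_t}(x^t)-\eta$. This case includes $S=\emptyset$. If $e_S(x^t)>c_S$, then $V_S(x^t)<V_\emptyset(x^t)$, and \eqref{eq:key} follows from the case $S=\emptyset$.

By \eqref{eq:key}, the maximum defining $V(x^t)$ is attained at a coalition $S$ containing $i_t$. For this coalition, $V_S(x^t)=V_S(x^{t-1})$. Hence $V(x^t)\le V(x^{t-1})$.

We always have $V\ge V_\M=c_\M$. Suppose that $V(x^t)>c_\M$ at the end of a round. Then the maximum is attained at some $S\ne\M$. Let $s$ be the last time in this round at which a player outside $S$ moves. By \eqref{eq:key},
\[
V(x^t)=V_S(x^t)=V_S(x^s)\le V(x^s)-\eta.
\]
Thus each round either lowers $V$ by at least $\eta$ or ends with $V=c_\M$. Since $f=V_\emptyset\le V$, the lemma follows.
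\end{proof}

\subsection{Best Response Dynamics in Smooth Concave Games}

\begin{thm}\label{th:up}
In a normalized concave game with $N$ players, every fair $\delta$-path satisfies
\[
\reg(x^t)\le f(x^t)\le8\,\delta^{2^{1-N}}
\]
at all times after $\lceil1/\delta\rceil$ rounds.
\end{thm}

\begin{proof}
Fix $x$ and let $G_S=\sum_{i\in S}\max_{y_i\in\A_i}\langle\nabla_if(x),x_i-y_i\rangle$. Convexity gives $e_S\le G_S$. Moving the members of $S$ a fraction $s\in(0,1]$ of the way to the maximizers $y_i$ shows that $e_S\ge sG_S-s^2/2$. Taking $s=\min\{1,\sqrt{2e_S}\}$, or letting $s\to0$ if $e_S=0$, we get $G_S\le e_S+\sqrt{2e_S}$. Since $G_{S+i}=G_S+G_{\{i\}}$, it follows that
\begin{equation}\label{eq:conv}
e_{S+i}-e_S\le\sqrt{2e_S}+e_i+\sqrt{2e_i}.
\end{equation}

Put $\theta_k=\delta^{2^{1-k}}$, so that $\theta_1=\delta$ and $\theta_{k+1}^2=\theta_k$. We may assume $8\theta_N<1$, because $f\le1$. Let $c_S=8\theta_{|S|}$ for $S\ne\emptyset$, and let $\eta=\delta$. Condition \eqref{eq:hyp} is immediate for $S=\emptyset$. If $|S|=k\ge1$, $e_S\le c_S$, and $e_i\le\delta$, then \eqref{eq:conv} gives
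\[
e_{S+i}-e_S\le\big(4+\tfrac18+\sqrt2\big)\theta_{k+1}\le6\theta_{k+1}.
\]
On the other hand, $c_{S+i}-c_S=8\theta_{k+1}-8\theta_{k+1}^2\ge7\theta_{k+1}\ge6\theta_{k+1}+\eta$. So Lemma \ref{lem:env} applies, and $V(x^0)-c_\M\le f(x^0)\le1$ gives the number of rounds.
\end{proof}

We next show that the square root lost for each player is unavoidable. Suppose that $k$ players can raise $f$ by about $\epsilon$. Among $k+1$ players, two take turns standing still while the remaining $k$ raise $f$, and each handover preserves part of the increase. The following lemma arranges this along a slope of about $\sqrt\epsilon$, with bounded curvature.

Fix $N\ge2$ and $0<\delta\le1$. For $1\le k\le N$, define
\[
\epsilon_k=32^{k-N}\delta^{2^{1-k}},\qquad \ell_k=4^{k-N},\qquad g_k=\epsilon_k/\ell_k.
\]
For $k<N$, these numbers satisfy
\begin{equation}\label{eq:par}
\epsilon_k\le\epsilon_{k+1}/32,\qquad g_k\le g_{k+1}/8,\qquad g_{k+1}^2/\epsilon_k=2^{6+k-N}.
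\end{equation}

\begin{lemma}\label{lem:climb}
For each $k\le N$, there is a box $X_k$ with lower corner $0$ and dimension at most $4^k-2$, whose coordinates are divided among $k$ players, and a differentiable convex function $F_k$ on $X_k$, such that the following hold.
\begin{enumerate}
\item $F_k$ is nondecreasing in each coordinate, $0\le F_k\le2\epsilon_k$, and $\|\nabla F_k\|\le2g_k$. Moreover, $\nabla F_k$ is $2^{11+k-N}$-Lipschitz and $\diam(X_k)^2\le6\ell_k^2$.
\item The game with potential $-F_k$ has a finite $\delta$-path from a profile $a^-$ to a profile $a^+$ in which every player moves, with $F_k(a^+)-F_k(a^-)=\frac34\epsilon_k$. Its last mover, called the \emph{leader}, plays a $\delta$-best response at $a^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, take $X_1=[0,\ell_1]$, $F_1(w)=g_1w$, $a^-=\ell_1/4$, and $a^+=\ell_1$. Every action is a $\delta$-best response, since $\epsilon_1\le\delta$. Now assume the lemma for some $k<N$, and write $g=g_{k+1}$, $\ell=\ell_{k+1}$, and $\lambda=\epsilon_k/2$.

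\emph{Step 1: the function.} Indices $r$ range over $\mathbb Z/4\mathbb Z$. We use the standard smoothed maximum
\[
\sigma(v)=\mathbb E\max_r(v_r+\xi_r),
\]
where the $\xi_r$ are independent and uniform on $[-\lambda/2,\lambda/2]$. It is convex and nondecreasing, and $\max_rv_r\le\sigma(v)\le\max_rv_r+\lambda/2$. We say that $r$ \emph{dominates} if $v_r\ge v_{r'}+\lambda$ for all $r'\ne r$. In that case $\sigma(v)=v_r$. The gradient of $\sigma$ is the probability distribution of the maximizing index. Comparing the densities of $v+\xi$ and $v'+\xi$ therefore gives
\begin{equation}\label{eq:sig}
\|\nabla\sigma(v)-\nabla\sigma(v')\|_1\le\tfrac2\lambda\|v-v'\|_1.
\end{equation}

Let $X_{k+1}=([0,\ell]\times X_k)^4$, with coordinates $(w_r,a_r)$, and define
\[
F_{k+1}=\sigma(v_0,v_1,v_2,v_3),\qquad v_r=gw_r+F_k(a_r).
\]
Choose two of the $k+1$ players. One controls $w_0,w_2$, and the other controls $w_1,w_3$. We call the player who controls $w_r$ the \emph{holder of $r$}. The block $a_r$ is controlled by the $k$ players other than the holder of $r$. They take the $k$ roles of the game on $X_k$, with the holder of $r+1$ as the leader.

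\emph{Step 2: the bounds.} Convexity, monotonicity, nonnegativity, and the dimension bound are inherited. By \eqref{eq:par}, $F_{k+1}\le\epsilon_{k+1}+2\epsilon_k+\lambda/2\le2\epsilon_{k+1}$. Also $\|\nabla v_r\|\le g+2g_k\le2g$, so $\|\nabla F_{k+1}\|\le2g$. The four functions $v_r$ depend on disjoint groups of coordinates, so $\|v(x)-v(x')\|_1\le4g\|x-x'\|$. By \eqref{eq:sig} and the chain rule, $\nabla F_{k+1}$ has Lipschitz constant at most
\[
2^{11+k-N}+16g^2/\lambda=2^{12+k-N}.
\]
Finally, $\diam(X_{k+1})^2\le4\ell^2+24\ell_k^2\le6\ell^2$.

\emph{Step 3: the path.} We have $F_{k+1}\ge v_r$ everywhere, with equality where $r$ dominates. This gives the following rule.
\begin{itemize}
\item[($*$)] Suppose that $r$ dominates at $x$, that player $i$ is not the holder of $r$, and that $i$ plays a $\delta$-best response for $F_k$ at $a_r$. Then $i$ plays a $\delta$-best response for $F_{k+1}$ at $x$.
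\end{itemize}
Moreover, whatever the blocks $a_0,\ldots,a_3$ are,
\begin{equation}\label{eq:dom}
w_r\ge\ell/4\ \text{ and }\ w_{r'}=0\quad\Longrightarrow\quad v_r\ge8\epsilon_k\ge v_{r'}+\lambda.
\end{equation}

For $w\in[\ell/4,\ell]$, let $Y(r,w)$ be the profile in which $w_r=w$, the other three $w$-coordinates vanish, and
\[
a_r=a_{r+1}=a^-,\qquad a_{r+2}=a_{r+3}=a^+.
\]
Suppose that $w\le w'\le\ell$ and $g(w'-w)\le\epsilon_k/4$. The following \emph{phase} leads from $Y(r,w)$ to $Y(r+1,w')$.

First, the players who control $a_r$ follow the given path from $a^-$ to $a^+$ in that block. The same players control $a_{r+2}$. With each move, the mover also sets her coordinates of $a_{r+2}$ to their values in $a^-$. All of them move, so $a_{r+2}$ ends at $a^-$. With the last move, the leader also sets $w_{r+1}=w'$. Before that move, $r$ dominates by \eqref{eq:dom}. It still dominates afterwards, because
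\[
v_r-v_{r+1}=\tfrac34\epsilon_k-g(w'-w)\ge\lambda.
\]
By ($*$), all these moves are $\delta$-best responses.

Second, the holder of $r$ sets $w_r=0$. This produces $Y(r+1,w')$, where $r+1$ dominates. The mover is also the holder of $r+2$, and hence the leader of the block $a_{r+1}=a^-$. By ($*$), this move too is a $\delta$-best response.

We join $Y(0,\ell/4)$ to $Y(0,\ell)$ by a large number of phases, divisible by four, with equal increments of $w$. Every player moves, and $F_{k+1}$ increases by $\frac34g\ell=\frac34\epsilon_{k+1}$. The last mover is the holder of $3$. She is the leader of the block $a_0$, so by ($*$) she plays a $\delta$-best response at $Y(0,\ell/4)$. This completes the induction.
\end{proof}

\begin{thm}\label{th:low}
For all $N\ge2$ and $0<\delta\le1$, there is a normalized concave game with $N$ players and total dimension less than $4^N$ that has a $(\delta/2)$-accessible profile with regret at least $2^{-18}\delta^{2^{1-N}}$. Consequently,
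\begin{equation}
2^{-18}\,\delta^{2^{1-N}}\le\Reg_N(\delta)\le\Gap_N(\delta)\le8\,\delta^{2^{1-N}}.
\end{equation}
\end{thm}

\begin{proof}
Let $\theta=\epsilon_N=\delta^{2^{1-N}}$. Take $F_N$ from Lemma \ref{lem:climb}, with $a^-=Y(0,1/4)$ and $a^+=Y(0,1)$. Define
\[
\psi(s)=\frac{\max\{s-\theta/2,0\}^2}{4\theta},\qquad f=2^{-14}\,\psi\circ F_N,\qquad \phi=-f.
\]
On $[0,2\theta]$, the function $\psi$ is convex, nondecreasing, $1$-Lipschitz, and at most $1$. Its derivative is $1/(2\theta)$-Lipschitz. Thus $\psi\circ F_N$ is convex, and its gradient has Lipschitz constant at most $2^{11}+2\theta$. Since $6(2^{11}+2)<2^{14}$, the game is normalized. Every $\delta$-best response for $F_N$ is a $2^{-14}\delta$-best response for $f$.

We have $F_N(a^-)\le\theta/4+2\epsilon_{N-1}<\theta/2$. So $f$ vanishes at all profiles that are coordinatewise at most $a^-$. From any profile, the players can reach $0$ by setting their coordinates to zero in turn. These are exact best responses, by monotonicity. They can then adopt their actions in $a^-$ in turn, keeping $f=0$, and follow the path of Lemma \ref{lem:climb} to $a^+$. Hence $a^+$ is $(\delta/2)$-accessible.

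At $a^+$, we have $F_N\ge\theta$, and therefore $f\ge2^{-14}\theta/16$. If the holder of $0$ sets $w_0=0$, then $F_N\le3\epsilon_{N-1}<\theta/2$ and $f=0$. So $\reg(a^+)\ge2^{-18}\theta$. The upper bound is Theorem \ref{th:up}.
\end{proof}

Thus, for a small fixed $\epsilon$, the largest perturbation that guarantees an $\epsilon$-NE in the long run throughout this class is $\epsilon^{\Theta(2^N)}$.

\begin{rem}
Neither smoothness nor concavity can be dropped from Theorem \ref{th:up}. For $\phi=-\max\{x_1,x_2\}$ on $[0,1]^2$, the players can overtake each other in steps of $\delta$. The profile $(0,1)$, which has regret $1$, is therefore $\delta$-accessible for every $\delta>0$. For smooth nonconcave potentials, see the example of Powell \cite{Powell}.
\end{rem}

\subsection{Best Response Dynamics in Contractive Games}

We now ask what contraction adds. The next lemma, proved in Appendix I, replaces \eqref{eq:conv}. For a quadratic game, let $d_S$ be the determinant of the principal submatrix $Q_{SS}$, with $d_\emptyset=1$.

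\begin{lemma}\label{lem:gain}
Let $i\notin S$. At every profile, the following hold.
\begin{enumerate}
\item If the potential is $L$-contractive, then
\[
e_{S+i}\le\frac{1}{1-L^2}\Big(\sqrt{e_S}+\frac{\sqrt{e_i}}{1-L}\Big)^2.
\]
\item If the game is quadratic and $\gamma=\sqrt{1-d_{S+i}/d_S}$, then
\[
e_{S+i}\le\frac{e_S+e_i+2\gamma\sqrt{e_Se_i}}{1-\gamma^2}.
\]
\end{enumerate}
\end{lemma}

\begin{thm}\label{th:conup}
Every fair $\delta$-path satisfies the following bounds.
\begin{enumerate}
\item If the potential is $L$-contractive, then $\limsup_tf(x^t)\le N^2\delta\,(1-L)^{-2}(1-L^2)^{-N}$.
\item If the game is quadratic, then $\limsup_tf(x^t)\le4N\delta/\det Q$.
\end{enumerate}
In particular, $\Lambda(N,L)\le4N(1-L^2)^{-N/2}$ for $0<L<1$.
\end{thm}

\begin{proof}
Write either bound of Lemma \ref{lem:gain} as $e_{S+i}\le\omega_{S,i}(e_S,e_i)$. The function $\omega_{S,i}(e,e')-e$ is nondecreasing in $e$ and strictly increasing in $e'$. Fix $\delta'>\delta$. If $\omega_{S,i}(c_S,\delta')\le c_{S+i}$ for all $S$ and $i\notin S$, then \eqref{eq:hyp} holds for some $\eta>0$, since there are finitely many pairs $(S,i)$. It suffices to find such allowances, apply Lemma \ref{lem:env}, and let $\delta'\downarrow\delta$.

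1) Direct substitution shows that $c_S=|S|^2\delta'(1-L)^{-2}(1-L^2)^{-|S|}$ works.

2) For $|S|=k$, put $p_S=\sqrt{k(1-d_S)}$, $\alpha_S=\sqrt k+p_S$, and $c_S=\delta'\alpha_S^2/d_S$. Let $s=\sqrt{d_S-d_{S+i}}$. By Cauchy--Schwarz, $p_{S+i}\ge p_S+s$. Hence
\[
\alpha_{S+i}^2\ge(\sqrt{k+1}+p_S+s)^2\ge\alpha_S^2+1+2s\alpha_S.
\]
Since $d_S\le1$, we obtain
\[
\omega_{S,i}(c_S,\delta')=\frac{\delta'}{d_{S+i}}\big(\alpha_S^2+d_S+2s\alpha_S\big)\le c_{S+i}.
\]
Finally, $c_\M\le4N\delta'/\det Q$.

If $\|I-Q\|\le L$, the eigenvalues of $Q$ lie in $[1-L,1+L]$ and have mean $1$. Concavity of the logarithm gives $\det Q\ge(1-L^2)^{N/2}$, which proves the last claim.
\end{proof}

For the lower bounds, we show that a whole box in Cholesky coordinates is accessible. Its side lengths obey the comparison-matrix recursion familiar from the error analysis of triangular systems \cite[Chapter 8]{Higham}. The signs of the interactions, which can make $\|I-Q\|$ small, do not enter this recursion.

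\begin{lemma}\label{lem:box}
Let $T$ be lower triangular with positive diagonal, and let $Q=TT^\top$, not necessarily with unit diagonal. Consider a game with scalar actions and $f(x)=\frac12\|\tau\|^2$, where $\tau=T^\top x$. Suppose that $\rho_1,\ldots,\rho_N>0$ satisfy
\begin{equation}\label{eq:rho}
T_{jj}\rho_j\le\sqrt{2\delta Q_{jj}}+\sum_{l<j}|T_{jl}|\rho_l\qquad(1\le j\le N),
\end{equation}
and that $\A$ contains $\mathcal B=\{x:|\tau_j|<\rho_j\text{ for all }j\}$. Then every point of $\mathcal B$ is $\delta$-accessible.
\end{lemma}

\begin{proof}
We have $\partial_jf=\sum_{l\le j}T_{jl}\tau_l$ and $e_j\le(\partial_jf)^2/(2Q_{jj})$. Call two profiles equivalent if each can be reached from the other by a finite, possibly empty, $\delta$-path. We show by induction on $j$ that points of $\mathcal B$ with the same $\tau_{j+1},\ldots,\tau_N$ are equivalent. The case $j=0$ is trivial.

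Fix $\tau_{j+1},\ldots,\tau_N$. For each $s\in(-1,1)$, the slice $\tau_j=s\rho_j$ of $\mathcal B$ lies in one equivalence class, by induction. By \eqref{eq:rho}, there is $\kappa\in[0,1]$ with
\[
0\le T_{jj}\rho_j-\kappa\sum_{l<j}|T_{jl}|\rho_l\le\sqrt{2\delta Q_{jj}}.
\]
At the point of the slice with $\tau_l=-s\kappa\sgn(T_{jl})\rho_l$ for $l<j$, we have $|\partial_jf|<\sqrt{2\delta Q_{jj}}$. A small change of $x_j$ preserves this inequality and stays in $\mathcal B$. So both this move and its reverse are $\delta$-best responses. The move changes $\tau_j$ and leaves $\tau_{j+1},\ldots,\tau_N$ fixed. The class of the slice is therefore locally constant in $s$, and hence constant.

Thus all points of $\mathcal B$ are equivalent. From any profile, exact best responses in cyclic order drive $f$ to zero, by Theorem \ref{th:conup} after rescaling the actions. They therefore enter $\mathcal B$, which is a neighborhood of $0$.
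\end{proof}

Let $\mathcal H=\{2^a12^b:a,b\in\mathbb Z_{\ge0}\}$. A Hadamard matrix of every order in $\mathcal H$ exists, by taking Kronecker products. The ratio of consecutive elements of $\mathcal H$ tends to $1$, since $\log12/\log2$ is irrational. The next lemma applies Lemma \ref{lem:box} to layers of $m$ players coupled through such matrices. Its proof is in Appendix I.

\begin{lemma}\label{lem:layer}
Let $h,h_0,h_1,\ldots,h_h\in\mathcal H$, $m=2hh_0h_1\cdots h_h$, and $W=h_1+\cdots+h_h$. Let the list $\pi_1,\ldots,\pi_W$ consist of $h_i$ copies of $1/(hh_i)$, for $i=1,\ldots,h$ in turn. Put $\nu=(1-L^2)^{-1/2}$, where $0<L<1$, and suppose that $q\ge1$ satisfies
\begin{equation}\label{eq:q}
\sqrt{m(\nu-1)}\,\sum_{k=1}^W\sqrt{\pi_k}\,q^{-k}\ge1.
\end{equation}
Then $\Lambda(N,L)\ge m\,q^{2(\lfloor N/m\rfloor-2W)}$ for all $N\ge m$. This bound is approached by $\delta$-accessible profiles of a quadratic game with all $C_i=0$ and equilibrium $0$.
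\end{lemma}

\begin{thm}\label{th:conlow}
If $0<L<1$ and $L^2N\ge48$, then
\begin{equation}\label{eq:allL}
(1-L^2)^{-N/12}\le\Lambda(N,L)\le4N(1-L^2)^{-N/2}.
\end{equation}
Moreover, as $L\to0$ and $L^2N\to\infty$,
\begin{equation}\label{eq:sharp}
\Lambda(N,L)=N\exp\Big(\big(\tfrac12+o(1)\big)L^2N\Big).
\end{equation}
\end{thm}

\begin{proof}
Both upper bounds follow from Theorem \ref{th:conup}. Below, $n=\lfloor N/m\rfloor$.

For \eqref{eq:allL}, use Lemma \ref{lem:layer} with $h=h_1=W=1$. Let $m\ge2$ be the least power of two with $m(\nu-1)\ge2$, and let $q^2=m(\nu-1)$. If $m=2$, then $\nu\ge2$ and $q^2\ge\nu$. Otherwise $2\le q^2<4$, so $\log q^2\ge q^2/3\ge(m/3)\log\nu$. In both cases $q^2\ge\nu^{m/3}$. Since $\nu-1\ge L^2/2$, we also have $m\le8/L^2\le N/6$. Thus $m(n-2)\ge N-3m\ge N/2$, and
\[
\Lambda(N,L)\ge q^{2(n-2)}\ge\nu^{N/6}=(1-L^2)^{-N/12}.
\]

For \eqref{eq:sharp}, we make the weights $\pi_k$ nearly geometric. Fix $h\in\mathcal H$, and let $q=e^{1/(2J)}$ for a large parameter $J$. Take $h_h=1$. For $1\le i<h$, choose $h_i\in\mathcal H$ so that
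\[
h_i/J\to\log\frac{h-i+1}{h-i}\qquad\text{as }J\to\infty.
\]
Then $q^{-2(h_1+\cdots+h_i)}\to(h-i)/h$, and so
\[
\frac1{\sqrt J}\sum_{k}\sqrt{\pi_k}\,q^{-k}\ \ge\ \sum_{i<h}\sqrt{\frac{h_i}{hJ}}\;q^{-(h_1+\cdots+h_i)}\ \longrightarrow\ \frac1h\sum_{j=1}^{h-1}\sqrt{j\log(1+1/j)}.
\]
The last expression tends to $1$ as $h\to\infty$. Given $\epsilon\in(0,1)$, we can therefore fix $h,J,h_1,\ldots,h_h$ so that $\sum_k\sqrt{\pi_k}q^{-k}\ge(1-\epsilon)\sqrt J$.

Let $h_0\in\mathcal H$ be least such that $mJ(\nu-1)(1-\epsilon)^2\ge1$. Then \eqref{eq:q} holds. As $L\to0$, this product tends to $1$, and $\nu-1\sim L^2/2$. If also $L^2N\to\infty$, then $n\to\infty$. Since $N<m(n+1)$, Lemma \ref{lem:layer} gives
\[
\log\frac{\Lambda(N,L)}N\ge\frac{n-2W}J-\log(n+1)=(1+o(1))\frac N{mJ}=\big((1-\epsilon)^2+o(1)\big)\frac{L^2N}2.
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{rem}
In a quadratic game, a $\delta$-best response is within $\sqrt{2\delta}$ of the exact one. If $\|I-Q\|\le L$, the contraction bound of \cite{AAEB} therefore traps \emph{simultaneous} play within distance $\sqrt{2N\delta}/(1-L)$ of the equilibrium. In the games of Theorem \ref{th:conlow} we have $f(x)\le\|x\|^2$, so for fixed $L$ \emph{sequential} play returns to distances exponential in $N$. Thus the agreement between the two update rules observed in \cite{AAEB} for a duopoly fails for many players. For sequences $L=L(N)$, the factor $\Lambda(N,L)$ is polynomially bounded exactly when $L=O(\sqrt{\log N/N})$.
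\end{rem}

\subsection{Response to Estimates of Other Players' Actions}

As in \cite{AAEB}, players may know each other's actions only through estimates that become accurate over time. This has no effect on the limiting bounds.

\begin{cor}
Let $d(\Gamma,\Gamma^M)\le\delta$, where $\delta\ge0$. Suppose that every player moves infinitely often, and that the mover at time $t$ best responds in $\Gamma^M$ to an estimate $\hat x^t\in\A$ with $\|\hat x^t-x^{t-1}\|\to0$. Then the bounds of Theorems \ref{th:up} and \ref{th:conup} hold for $\limsup_tf(x^t)$ in the respective classes of games. In particular, if $\delta=0$, play in these games converges to the set of NE.
\end{cor}

\begin{proof}
The functions $e_i$ are uniformly continuous, so $e_{i_t}(x^t)\le\delta+o(1)$. For each $\delta'>\delta$, a tail of the play is therefore a fair $\delta'$-path. Apply the theorems and let $\delta'\downarrow\delta$. If $\delta=0$, then $f(x^t)\to0$, so every limit point maximizes $\phi$ and is a NE.
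\end{proof}

The estimation errors need not be summable, and best responses need not be unique.

\section{Application to Cournot Oligopoly Games}\label{sec:cournot}

Consider $N$ firms with differentiated products, which may be substitutes or complements \cite{SV}. Firm $i$ produces a quantity $a_i\in[0,\bar a]$ at a continuous convex cost $C_i(a_i)$, and sells it at the price
\[
P_i=\bar P_i-\tfrac12Q_{ii}a_i-\sum_{j\ne i}Q_{ij}a_j,
\]
where $Q$ is symmetric positive definite. The profits $a_iP_i-C_i(a_i)$ have the potential $\sum_i(\bar P_ia_i-C_i(a_i))-\frac12a^\top Qa$. After rescaling the quantities, Theorem \ref{th:conup} gives
\begin{equation}\label{eq:cournot}
\limsup_tf(a^t)\le4N\delta\,\frac{\prod_iQ_{ii}}{\det Q}
\end{equation}
along every fair $\delta$-path, whether or not the simultaneous best response map is contractive. For a homogeneous duopoly with linear demand, the ratio in \eqref{eq:cournot} is $4/3$. Larger markets can be far more sensitive.

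\begin{thm}\label{th:cournot}
Let $N=2n+1\ge3$ and $0<\delta\le1$. There is a market of this form, with $\bar a=6$, constant marginal costs, and $1\le Q_{ii}\le3$, in which each firm interacts with at most four others and some $\delta$-accessible profile has regret $\frac12\delta^{2^{-n}}$.
\end{thm}

\begin{proof}
Put $\zeta_k=\delta^{2^{-k-1}}$ for $0\le k\le n$, so that $\zeta_k^2=\zeta_{k-1}$. Denote the shifted quantities $a_i-3\in[-3,3]$, in order, by $y_1,z_1,\ldots,y_n,z_n,y_{n+1}$, and set $z_{n+1}=0$. Define
\[
\tau_{2k-1}=y_k-z_k\quad(1\le k\le n+1),\qquad \tau_{2k}=\zeta_kz_k+y_{k+1}-z_{k+1}\quad(1\le k\le n).
\]
Let $f=\frac12\|\tau\|^2$, and let $Q$ be its Hessian. Then $Q=TT^\top$, where $T$ is lower triangular with $T_{2k-1,2k-1}=1$, $T_{2k,2k}=\zeta_k$, and $|T_{j,j-1}|=1$ for $j\ge2$. The claims about the diagonal and the interactions follow from the formulas for $\tau$. Take a common marginal cost $c$ and $\bar P_i=c+3\sum_jQ_{ij}$, with $c$ large enough to keep prices positive. Then $f$ is the potential gap of the market.

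Let $\rho_{2k-1}=\zeta_{k-1}$ and $\rho_{2k}=\zeta_k$. Condition \eqref{eq:rho} holds, since $\rho_1=\sqrt\delta$ and $T_{jj}\rho_j=\rho_{j-1}$ for $j\ge2$. On the set $\mathcal B$ of Lemma \ref{lem:box},
\[
|z_k|=|\tau_{2k}-\tau_{2k+1}|/\zeta_k<2,\qquad |y_k|\le|z_k|+|\tau_{2k-1}|<3.
\]
Hence $\mathcal B$ is feasible, and all its points are $\delta$-accessible. It contains the profile with $y_{n+1}=\zeta_n/\sqrt2$ and all other shifted quantities equal to zero. There $f=\zeta_n^2/2=\frac12\delta^{2^{-n}}$, and the last firm can reduce $f$ to zero on its own.
\end{proof}

For example, take $21$ firms and $\delta=10^{-301}$, so that $\delta^{1/1024}>1/2$. By Lemma \ref{lem:real}, there is a fixed perturbation of the profits, of size at most $10^{-300}$, with the following effect. From any initial profile on a fine grid, exact best responses in random order almost surely return infinitely often to a profile with regret above $1/4$.

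\section{Conclusion}\label{sec:con}

We determined how far a perturbation of the utilities can move the limit behavior of sequential best response in smooth concave potential games. The worst case has order $\delta^{2^{1-N}}$. In contractive quadratic games it is linear in $\delta$, with a factor exponential in $L^2N$.

These results describe the sets in which play is trapped. They do not say how often a bad profile is visited, and under a random order the visits may be extremely rare. Two quantitative questions also remain open. For scalar actions and $N=2n+1$, we have located the optimal exponent of $\delta$ only between $2^{-2n}$ and $2^{-n}$. For fixed $L$, we have determined the exponential growth rate of $\Lambda(N,L)$ only up to an absolute factor.

\appendix
\section{Appendix I}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Fix $\delta''\in(\delta,\delta')$. From each $x\in\A$ there is a finite $\delta$-path to $\bar x$ in which every player moves: begin with a round of exact best responses. By continuity, the same list of movers and new actions gives a $\delta''$-path from every profile near $x$. This path also ends at $\bar x$, because every initial action is overwritten. By compactness, finitely many lists serve all of $\A$.

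Choose finite sets $\mathcal G_i$ that contain all actions in these lists and a $\delta''$-best response to every $x_{-i}$. They can be taken as fine as desired. For $x\in\mathcal G$, let $n(x)<\infty$ be the length of a shortest $\delta''$-path in $\mathcal G$ from $x$ to $\bar x$. For $x_{-i}\in\mathcal G_{-i}$, choose $b_i(x_{-i})$ to minimize $n(\cdot,x_{-i})$ among the $\delta''$-best responses in $\mathcal G_i$. If $x\ne\bar x$ and $i$ is the first mover on a shortest path, then $n(b_i(x_{-i}),x_{-i})<n(x)$. So $\bar x$ can be reached from all of $\mathcal G$ using the responses $b_i$.

Let $\mathcal P_i=\{(b_i(x_{-i}),x_{-i}):x_{-i}\in\mathcal G_{-i}\}$, and define
\[
\Delta u_i(x)=\max\{0,\ \delta'-R\operatorname{dist}(x,\mathcal P_i)\}.
\]
Here $R$ exceeds the Lipschitz constant of $\phi$, and $\delta'/R$ is smaller than the distance between any two distinct points of $\mathcal G$. Since $0\le\Delta u_i\le\delta'$, we have $d(\Gamma,\Gamma^M)\le\delta'$.

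For $x_{-i}\in\mathcal G_{-i}$, the perturbation equals $\max\{0,\delta'-R\|x_i-b_i(x_{-i})\|\}$. The action $b_i(x_{-i})$ is strictly better than any action at which the perturbation vanishes, because $\delta'>\delta''$. It is strictly better than every remaining action by the choice of $R$. This proves the first property. Under a random order, the dynamics form a finite Markov chain on $\mathcal G$ in which $\bar x$ is reachable from every state. This proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
1) We use the following theorem of Taylor, Hendrickx, and Glineur \cite{THG}. Let $F$ be $\mu$-strongly convex with a $\beta$-Lipschitz gradient on a Euclidean space, let $X$ be closed and convex, and let $z\in X$. If $z^+$ is the projection of $z-\frac2{\mu+\beta}\nabla F(z)$ onto $X$, then
\begin{equation}\label{eq:thg}
F(z^+)-\min_XF\le\Big(\frac{\beta-\mu}{\beta+\mu}\Big)^2\big(F(z)-\min_XF\big).
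\end{equation}

The claim is homogeneous in $\phi$, so assume that $Z(x)=x-\nabla f(x)$ is $L$-Lipschitz. Then $f$ satisfies the hypotheses above with $\mu=1-L$ and $\beta=1+L$. Given $x$, let $z$ result from the exact best response of $i$. Apply \eqref{eq:thg} at $z$ to the actions of $S+i$, with all other actions fixed. The projected step does not move player $i$, who is already optimal. So it lowers $f$ by at most $e_S(z)$, and
\begin{equation}\label{eq:atz}
(1-L^2)\,e_{S+i}(z)\le e_S(z).
\end{equation}

Next, consider feasible displacements $a$ supported on $S$, and let $y$ minimize $f(x+a)$ among them. Strong convexity gives
\[
f(x+a)\ge f(x)-e_S(x)+\tfrac\mu2\|a-y\|^2,\qquad \|y\|\le\sqrt{2e_S(x)/\mu},\qquad \|z-x\|\le\sqrt{2e_i(x)/\mu}.
\]
Since $z_S=x_S$, the function $a\mapsto f(z+a)-f(x+a)$ has gradient $Z_S(x+a)-Z_S(z+a)$. Its norm is at most $\ell=L\|z-x\|$. Hence
\begin{align*}
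f(z)-f(z+a)&\le e_S(x)-\tfrac\mu2\|a-y\|^2+\ell\|a-y\|+\ell\|y\|\\
&\le e_S(x)+\ell\|y\|+\frac{\ell^2}{2\mu}\ \le\ \Big(\sqrt{e_S(x)}+\frac L\mu\sqrt{e_i(x)}\Big)^2.
\end{align*}
This bounds $e_S(z)$. The claim now follows from \eqref{eq:atz}, the identity $e_{S+i}(x)=e_i(x)+e_{S+i}(z)$, and $1+L/\mu=1/(1-L)$.

2) Write $\|a\|_Q^2=a^\top Qa$. Let $a$ and $b$ be feasible displacements supported on $S$ and on $i$, respectively, and let $y$ be as above. Since $f-\frac12\|\cdot\|_Q^2$ is convex,
\[
f(x+a)\ge f(x)-e_S+\tfrac12\|a-y\|_Q^2.
\]
Taking $a=0$ shows that $\|y\|_Q\le s:=\sqrt{2e_S}$. With $p=s+\|a-y\|_Q$, we obtain
\[
\|a\|_Q\le p,\qquad f(x)-f(x+a)\le ps-p^2/2.
\]
The same holds for $b$, with $s'=\sqrt{2e_i}$ and some $p'$. The Schur complement formula gives $\gamma^2=Q_{iS}Q_{SS}^{-1}Q_{Si}$, so $|a^\top Qb|\le\gamma pp'$ by Cauchy--Schwarz. The costs are separable, and therefore
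\[
f(x)-f(x+a+b)\le ps+p's'-\frac{p^2+p'^2}2+\gamma pp'\le\frac{s^2+s'^2+2\gamma ss'}{2(1-\gamma^2)}.
\]
The last step maximizes a concave quadratic over $p$ and $p'$. Maximizing the left side over $a$ and $b$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
We scale all Hadamard matrices to be orthogonal. Let $v_1,\ldots,v_h$ be the columns of one of order $h$, let $v_{i1},\ldots,v_{ih_i}$ be the columns of one of order $h_i$, and let $O_i$ be one of order $m/(2hh_i)$. List the $m\times m$ matrices
\[
\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix}\otimes v_iv_i^\top\otimes v_{il}v_{il}^\top\otimes O_i\qquad(1\le i\le h,\ 1\le l\le h_i)
\]
in lexicographic order as $H_1,\ldots,H_W$. Each $H_k$ is a partial isometry, and all its entries are $\pm\sqrt{\pi_k/(2m)}$. Moreover, $H_kH_{k'}=0$ for all $k,k'$, and $H_k^\top H_{k'}=H_kH_{k'}^\top=0$ for $k\ne k'$.

\emph{The game.} Let $n=\lfloor N/m\rfloor$. The remaining $N-nm$ players can be left uncoupled, so assume $N=nm$. Divide the players into layers $1,\ldots,n$ of size $m$. Let $U$ have the block $H_k$ in position $(p,p-k)$ whenever $1\le k\le W$ and $k<p$, and zero blocks elsewhere. Let $P$ be block diagonal with every diagonal block equal to $\sum_kH_kH_k^\top$. Then $U$ is a partial isometry, $P$ is an orthogonal projection with diagonal entries $\frac12$, and
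\[
U^2=0,\qquad PU=U,\qquad UP=0.
\]
With $K=\sqrt{2(\nu-1)}$, define
\[
\hat Q=I+K(U+U^\top)+K^2P.
\]
Its diagonal entries equal $\nu$, and $\hat Q-\nu I=K(U+U^\top)+\frac{K^2}2(2P-I)$. The symmetric matrices $U+U^\top$ and $2P-I$ anticommute and have norm at most $1$. Hence
\[
\|\hat Q-\nu I\|^2\le K^2+K^4/4=\nu^2-1=L^2\nu^2.
\]
After rescaling the actions, $f(x)=\frac12x^\top\hat Qx$ thus defines a quadratic game with $Q=\hat Q/\nu$ and $\|I-Q\|\le L$.

\emph{Its Cholesky factor.} The matrix $\Pi=P-UU^\top$ is a block diagonal projection supported on the first $W$ layers, and $U\Pi=0$. Consequently,
\[
\hat Q=GG^\top,\qquad G=I+KU+\big(\sqrt{1+K^2}-1\big)\Pi.
\]
The matrix $G$ is block lower triangular with invertible diagonal blocks, which equal the identity beyond layer $W$. Multiplying its first $W$ block columns on the right by suitable orthogonal matrices gives a lower triangular $T$ with positive diagonal and $TT^\top=\hat Q$. The columns of $T$ beyond layer $W$ are those of $I+KU$.

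\emph{The accessible box.} For a player $j$ in layer $p$, set $\rho_j=\sqrt{2\delta}\,q^{p-2W}$. If $p\le2W$, then \eqref{eq:rho} holds because $\rho_j\le\sqrt{2\delta}$ and $T_{jj}^2\le\hat Q_{jj}$. If $p>2W$, then $T_{jj}=1$, and the absolute values of the entries of row $j$ in layer $p-k$ sum to
\[
Km\sqrt{\pi_k/(2m)}=\sqrt{m(\nu-1)\pi_k}.
\]
In this case \eqref{eq:rho} follows from \eqref{eq:q}. Choose the action intervals large enough to contain the box of Lemma \ref{lem:box}. All its points are $\delta$-accessible, and the last layer alone shows that the supremum of $f$ over the box is at least $\delta m\,q^{2(n-2W)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADW} R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. \emph{Journal of Mathematical Analysis and Applications}, 103:134--138, 1984.

\bibitem{AAEB} S. Arefizadeh, S. Arefizadeh, S. R. Etesami, and S. Bolouki. Robustness of dynamics in games: A contraction mapping decomposition approach. arXiv:2303.15386, 2023.

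\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{BKD} Y. Bramoull\'e, R. Kranton, and M. D'Amours. Strategic interaction and networks. \emph{American Economic Review}, 104:898--930, 2014.

\bibitem{COP} O. Candogan, A. Ozdaglar, and P. A. Parrilo. Dynamics in near-potential games. \emph{Games and Economic Behavior}, 82:66--90, 2013.

\bibitem{CM} D. Chazan and W. Miranker. Chaotic relaxation. \emph{Linear Algebra and its Applications}, 2:199--222, 1969.

\bibitem{FJ} H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

\bibitem{Higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{Mesh} R. Meshulam. On products of contractions. \emph{Discrete Mathematics}, 154:307--310, 1996.

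\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{Ney} A. Neyman. Correlated equilibrium and potential games. \emph{International Journal of Game Theory}, 26:223--227, 1997.

\bibitem{Powell} M. J. D. Powell. On search directions for minimization algorithms. \emph{Mathematical Programming}, 4:193--201, 1973.

\bibitem{SV} N. Singh and X. Vives. Price and quantity competition in a differentiated duopoly. \emph{RAND Journal of Economics}, 15:546--554, 1984.

\bibitem{SY} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

\bibitem{TRG} R. Tappenden, P. Richt\'arik, and J. Gondzio. Inexact coordinate descent: Complexity and preconditioning. \emph{Journal of Optimization Theory and Applications}, 170:144--176, 2016.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. \emph{Journal of Optimization Theory and Applications}, 178:455--476, 2018.

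\bibitem{Tseng} P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{Journal of Optimization Theory and Applications}, 109:475--494, 2001.

\end{thebibliography}

\end{document}
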